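# Sharp Thresholds for Deterministic Rounding: Lattice Approximation, Vector Selection, and Packing

Claude

*Autonomous unpublished manuscript*

Raghavan's method of pessimistic estimators rounds a fractional solution of $n$ constraints, each of load $s$, with the error at which the Chernoff bound falls to about $1/n$. We show that the correct value is $s/n$. For $1\le s=o(n)$, a deterministic polynomial-time algorithm attains the corresponding error within a factor $1+\varepsilon$. For $s\le n^{1-\alpha}$, with $\alpha>0$ fixed, no polynomial-time algorithm attains $1-\varepsilon$ times this error unless NP = ZPP. The lower bound holds for vector selection, for $k$-matching with $k=s=\Omega(\log n)$, and for lattice approximation with $s/\log n\to\infty$. For vector selection with $s=O(\log n)$ it needs only P ≠ NP, so the ratio $(1+o(1))\ln n/\ln\ln n$ is optimal under that assumption. For maximum multicommodity flow in directed networks with $N$ edges and a common capacity between $\Omega(\log N)$ and $N^{o(1)}$, we determine the unavoidable loss within a factor $\sqrt3+o(1)$, assuming NP ≠ ZPP.

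## MOTIVATION AND MAIN RESULTS

Randomized rounding gives an approximation guarantee in two steps: a Chernoff bound for each constraint, and a sum over the constraints. Raghavan [16] showed how to achieve this guarantee deterministically, and asked at the end of his paper whether the summation wastes something. We determine how much it wastes in the worst case, including the leading constant.

Let $T(s,L)$ be the deviation above a mean $s$ at which the Chernoff bound equals $e^{-L}$. In the notation of [16], $T(s,L)=sD(s,e^{-L})$. For a packing problem of capacity $k$, let $\omega=\omega(k,L)$ be the fraction of the capacity that must be set aside to absorb such a deviation, so that $T((1-\omega)k,L)=\omega k$. The guarantees of [16] use $L\approx\ln n$. We prove the following thresholds.

| Problem | Range | Quantity | Threshold |
|---|---|---|---|
| Lattice approximation, inner products $s$ | $s/\log n\to\infty$, $s\le n^{1-\alpha}$ | discrepancy | $T(s,\ln(n/s))$ |
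| Vector selection, optimum at most $W$ | $1\le W\le n^{1-\alpha}$ | excess over $W$ | $T(W,\ln(n/W))$ |
| $k$-matching | $\Omega(\log n)\le k\le n^{1-\alpha}$ | relative loss | $\omega(k,\ln(n/k))$ |

In each case $1+\varepsilon$ times the threshold can be achieved in deterministic polynomial time, and $1-\varepsilon$ times it cannot unless NP = ZPP. For loads $n^{o(1)}$ in these ranges, Raghavan's deviations are therefore asymptotically optimal. For loads $n^a$, $0<a<1$, they can be multiplied by $\sqrt{1-a}+o(1)$ and by no smaller constant. The lower bounds apply to all polynomial-time algorithms, whether or not they use the relaxation.

Earlier hardness results cover parts of this range without the leading constant. Charikar, Newman, and Nikolov [6] showed that discrepancy $0$ is hard to distinguish from $\Omega(\sqrt n)$. Chekuri and Khanna [7] proved polynomial hardness for packing with fixed capacity. Chuzhoy, Guruswami, Khanna, and Talwar [8] proved hardness $\Omega(\log N/\log\log N)$ for directed congestion, and $N^{\Omega(1/c)}$ for directed flow with capacity $c$ up to a small multiple of $\log N/\log\log N$. They assume that NP has no randomized algorithms of running time $n^{O(\log\log n)}$.

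On the algorithmic side, Spencer's method [18] and its constructive versions [1, 12, 13] reduce the logarithm but lose constant factors. To our knowledge, none of the three thresholds was known. Our reductions follow the plan of Feige's threshold for set cover [10], in the form given by Moshkovitz [14]. Poisson thresholds for objectives that average over the constraints appear in [4]. Here the objective is governed by the worst constraint, so large deviations are needed.

Section 1 develops the lower bound and applies it to lattice approximation. Section 2 gives the algorithm. Sections 3, 4, and 5 treat vector selection, packing, and multicommodity flow. Throughout, $\varepsilon,\alpha\in(0,1)$ and $\beta>0$ are constants, and $n$ is large. In the hardness results, loads and capacities are positive integer functions of $n$, computable in time polynomial in $n$.

## 1. THE LATTICE APPROXIMATION PROBLEM

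An instance consists of an $n\times r$ matrix $C$ with entries in $[0,1]$ and a point $p\in[0,1]^r$. The *discrepancy* of $q\in\{0,1\}^r$ is $\|C(q-p)\|_\infty$, and the *inner products* are the coordinates of $Cp$.

Put $h(\rho)=(1+\rho)\ln(1+\rho)-\rho$. Then $T=T(\mu,L)$ is the positive solution of $\mu h(T/\mu)=L$. For $\rho\ge0$ we have the standard inequalities

$$\frac{\rho^2}{2(1+\rho)}\le\frac{\rho\ln(1+\rho)}2\le h(\rho)\le\frac{\rho^2}2, \tag{1.1}$$

which give

$$\sqrt{2\mu L}\le T(\mu,L)\le\sqrt{2\mu L}+2L. \tag{1.2}$$

Since $h$ is convex and $h(0)=0$, the function $T$ increases in both arguments. Also $T(c\mu,cL)=cT(\mu,L)$. Hence multiplying one argument by $c\ge1$ multiplies $T$ by at most $c$.

### 1.1. *A Converse to the Chernoff Bound*

The Chernoff bound is nearly attained when the summands have small means. The proof is Cramér's change of measure. It will matter that the smallness required does not depend on the range $K$ of the summands.

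**THEOREM 1.** *Let $\eta=\varepsilon/100$, and let $L$ be large in terms of $\varepsilon$ and $K$. Let $Y=\sum_jN_j$, where the $N_j$ are independent, take values in $\{0,\dots,K\}$, and have means $\mu_j$ with sum $\mu\ge1$. Put $T=T(\mu,L)$ and $\rho=T/\mu$, and suppose that*

$$\sum_j\mu_j^2\le\frac{\eta\mu}{1+\rho}. \tag{1.3}$$

*Then $\Pr[Y\ge\mu+(1-\varepsilon)T]\ge e^{-(1-\varepsilon/4)L}$. If $\rho\le\eta/K$, the same bound holds for $\Pr[Y\le\mu-(1-\varepsilon)T]$.*

*Proof.* Let $\kappa=\eta/(1+\rho)$ and $\theta=\pm(1-\varepsilon/2)\rho$, with the sign of the tail in question. Consider $\delta$ between $0$ and $2\theta$. In both cases $\delta\mu_j\ge-1/2$. Since $(1+\delta)^{N_j}\ge1+\delta N_j$,

$$\ln E[(1+\delta)^Y]\ge\sum_j\ln(1+\delta\mu_j)\ge\mu\delta-\kappa\mu\delta^2. \tag{1.4}$$

Let $\Pr_\delta$ be the measure with density proportional to $(1+\delta)^Y$. The $N_j$ remain independent under it. Put $A_j=E[N_j(1+\delta)^{N_j-1}]$. For $\delta>0$ we have $A_j\ge\mu_j$ and $E[(1+\delta)^{N_j}]\le1+\delta A_j$, so

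$$E_\delta[N_j]\ge\frac{(1+\delta)\mu_j}{1+\delta\mu_j},\qquad E_\delta[Y]\ge\mu(1+\delta)(1-\kappa\delta)\ge\mu(1+\delta/2).$$

For $\delta<0$ we have $A_j\le\mu_j$ and $E[(1+\delta)^{N_j}]\ge1+\delta\mu_j$. The first inequality is then reversed, and

$$E_\delta[Y]\le\mu(1+\delta)(1+2\kappa|\delta|)\le\mu(1+\delta/2).$$

By continuity we can fix $\delta$ between $0$ and $2\theta$ so that $E_\delta[Y]$ equals $y=\mu(1+\theta)$.

The variance of $Y$ under $\Pr_\delta$ is at most $Ky\le K(\mu+T)$. By (1.2) this is at most $\eta^2T^2/4$ for large $L$. So the event $|Y-y|\le\eta T$ has $\Pr_\delta$-probability at least $3/4$. By (1.4), its original probability is at least

$$\tfrac34\exp\Big(-[y\ln(1+\delta)-\mu\delta]-\kappa\mu\delta^2-\eta T\,|\ln(1+\delta)|\Big).$$

The bracket is at most $\mu h(\theta)$. Convexity gives $\mu h(|\theta|)\le(1-\varepsilon/2)L$, and for the lower tail $h(\theta)\le(1+3\eta)h(|\theta|)$. By (1.1), the second term is at most $8\eta L$. The third is at most $3\eta T\ln(1+\rho)\le6\eta L$. The three terms total at most $(1-0.33\varepsilon)L$, and the event lies in the required tail. ∎

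### 1.2. *Random Rows from Label Cover*

A *label cover* instance is a bipartite graph with sides $A,Z$, alphabets $\Sigma,\Sigma'$, and a map $\varphi_e:\Sigma\to\Sigma'$ for each edge. A labeling $f$ satisfies $e=(u,z)$ if $\varphi_e(f(u))=f(z)$. The *value* is the largest fraction of edges that a labeling satisfies. We use two known results. Both are polynomial-time reductions from satisfiability, whose outputs are at least as long as their inputs.

**(LC1)** [10, 17] For each constant $\sigma>0$, it is NP-hard to distinguish value $1$ from value at most $\sigma$. The graph is simple and regular on each side, and the alphabets have constant size. There is a distribution $p^*$ on $\Sigma$ whose image under every $\varphi_e$ is uniform.

**(LC2)** [9] It is NP-hard to distinguish value $1$ from value at most $1/\log^2\nu$, on instances whose size and alphabets are bounded by $\nu$.

The instances in (LC1) are parallel repetitions of the clause–variable game for 3SAT-5. For $p^*$, choose for each clause, uniformly and independently, one of the four assignments that make an odd number of its literals true.

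Take an instance from (LC1), put $K=|\Sigma|$, and replace each vertex of $A$ by $\lceil K^2/\sigma\rceil$ clones that inherit its edges. This preserves the value and all the stated properties. Let $\nu$ now bound both $|A|K$ and $|Z|$.

Given $W$, an *item* is a triple $(u,a,w)\in A\times\Sigma\times\mathbb Z_W$. There are $r\le\nu W$ items, and they will be our columns. A *row* is a set of items. The *load* of a set $q$ of items on a row is the size of their intersection. The *bundle* of $u$ is the row of all items with first coordinate $u$.

A *random row* is, with probability $1/2$, a uniformly chosen bundle. Otherwise it is formed as follows.

(a) Choose $z\in Z$ and shifts $\tau_u\in\mathbb Z_W$, $u\in A$, uniformly and independently.

(b) For each $(w,b)\in\mathbb Z_W\times\Sigma'$, independently choose a uniform edge $e=(u,z)$ at $z$. Include all items $(u,a,w+\tau_u)$ with $\varphi_e(a)=b$.

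No item is included twice, since the graph is simple. If $f$ satisfies every edge, then

$$q_f=\{(u,f(u),w):u\in A,\ w\in\mathbb Z_W\}\quad\text{has load exactly }W\text{ on every possible row}. \tag{1.5}$$

Indeed, in (b) the pair $(w,b)$ contributes one item of $q_f$ if $b=f(z)$, and none otherwise.

For any set $q$ of items, let $\mu_z$ be its average load on the bundles of the neighbors of $z$. When the value is small, the load on a random row fluctuates as much as the Chernoff bound allows. Put

$$\Pi(\varepsilon,L)=e^{-(1-\varepsilon/4)L}/(4\nu).$$

**THEOREM 2.** *For every $\varepsilon$ and $C_0\ge1$ there is a $\sigma>0$ such that the following holds for large $L$ and all $W\ge L/C_0$. Suppose the value is at most $\sigma$, and $q$ has load at most $2W$ on each bundle. Then, outside an exceptional set of at most $\varepsilon|Z|$ vertices, every $z$ with $\mu_z\ge W/C_0$ satisfies*

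$$\Pr\big[\text{the load of }q\text{ on a random row is at least }\mu_z+(1-\varepsilon)T(\mu_z,L)\big]\ge\Pi(\varepsilon,L).$$

*If $L/W$ is below a suitable positive constant, the same holds for a load of at most $\mu_z-(1-\varepsilon)T(\mu_z,L)$.*

*Proof.* Given $z$ and the shifts, the load is a sum of independent variables in $\{0,\dots,K\}$, one for each $(w,b)$. Their means $\mu_{w,b}$ sum to $\mu_z$. Let $S=W^{-1}\sum\mu_{w,b}^2$, and let $x_{u,a}$ be the fraction of $w$ with $(u,a,w)\in q$.

Expand each square using two independent edges $e=(u,z)$ and $e'=(u',z)$. Because of the cloning, the case $u=u'$ contributes at most $\sigma$ to $E[S]$. For $u\ne u'$ the two shifts are independent. Therefore

$$E[S]\le\sigma+E_{z,e,e'}\sum_{\varphi_e(a)=\varphi_{e'}(a')}x_{u,a}\,x_{u',a'}. \tag{1.6}$$

Since $\sum_ax_{u,a}\le2$, each $u$ has a distribution on labels that gives $a$ probability at least $x_{u,a}/2$. Label $A$ from these distributions. Label each $z$ by choosing a random edge $e'=(u',z)$ and projecting a fresh sample from the distribution of $u'$. The expected fraction of satisfied edges is at least a quarter of the last term of (1.6). Hence $E[S]\le5\sigma$.

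Apply Markov's inequality twice. For all but $\varepsilon|Z|$ vertices $z$, at least half of the shifts give $S\le10\sigma/\varepsilon$. If also $\mu_z\ge W/C_0$, then

$$\sum\mu_{w,b}^2\le(10\sigma C_0/\varepsilon)\,\mu_z,\qquad T(\mu_z,L)/\mu_z\le4C_0^2,$$

the second inequality by (1.2). So (1.3) holds when $\sigma$ is small in terms of $\varepsilon$ and $C_0$. This choice fixes $K$, and we then take $L$ large. A random row uses this $z$ and such shifts with probability at least $1/(4\nu)$. Theorem 1 completes the proof. ∎

### 1.3. *The Hardness Proof*

Our reductions to matrix problems end with the following *sampling argument*. Suppose $W\le n^{1-\alpha}$ and $L=\ln(n/W)$. Suppose each set $q$ under consideration is rejected, in some specified sense, by a random row with probability at least $\Pi=\Pi(\varepsilon',L)$, where $\varepsilon'>0$ is a constant. Take $n$ to be a sufficiently high fixed power of $\nu$, and draw $n$ independent rows. Then

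$$n\Pi=\frac{W(n/W)^{\varepsilon'/4}}{4\nu}\ge2\nu W,\qquad 2^re^{-n\Pi}\le\frac12. \tag{1.7}$$

So with probability at least $1/2$, every such $q$ is rejected by some row.

Property (1.5) holds with certainty. A polynomial-time algorithm that separates the two cases would thus put NP in coRP, and this implies NP = ZPP.

**THEOREM 3.** *Let $s/\log n\to\infty$ and $s\le n^{1-\alpha}$. Consider instances with a 0–1 matrix of $n$ rows and all inner products equal to $s$. Unless NP = ZPP, no polynomial-time algorithm distinguishes those in which some $q$ has discrepancy $0$ from those in which every $q$ has discrepancy at least*

$$(1-\varepsilon)\,T(s,\ln(n/s))\sim(1-\varepsilon)\sqrt{2s\ln(n/s)}.$$

*Proof.* Take $W=s$, and give the item $(u,a,w)$ the fractional value $p^*(a)$. Every bundle has inner product $s$. So does every other row, since each pair $(w,b)$ contributes $1/|\Sigma'|$. If the value is $1$, then (1.5) gives discrepancy $0$.

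Suppose the value is at most $\sigma$, and fix $q$. Let $T=T(s,L)=o(s)$. Say that a row rejects $q$ if its load differs from $s$ by at least $(1-\varepsilon)T$. If some bundle rejects $q$, a random row does so with probability at least $1/(2\nu)$.

Otherwise every bundle has load $(1+o(1))s$, and $T(\mu_z,L)=(1+o(1))T$ for all $z$. Apply Theorem 2 with $\varepsilon/2$ and $C_0=2$, and take a nonexceptional $z$. Use the upper tail if $\mu_z\ge s$ and the lower tail if not. A random row then rejects $q$ with probability at least $\Pi(\varepsilon/2,L)$, and the sampling argument applies. ∎

## 2. FRACTIONAL POWERS OF PESSIMISTIC ESTIMATORS

We now give the matching algorithm, in a setting that covers all our problems. The coordinates are divided into *blocks*, and a *point* $x$ consists of a probability vector on each block. We are given a point $p$ and rows $a_0,\dots,a_n$ with entries in $[0,1]$. Row $a_0$ will be the objective function. For lattice approximation, block $j$ is $(p_j,1-p_j)$, and row $i$ has the entries $(c_{ij},0)$ there.

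Let $y_{ij}(x)$ be the contribution of block $j$ to $a_i\cdot x$. Let $m(x)$ be the dimension of the smallest face containing $x$, that is, the number of positive coordinates minus the number of blocks. A block is *undecided* if it has more than one positive coordinate. There are at most $m(x)$ undecided blocks, and they have at most $2m(x)$ positive coordinates.

We take $\varepsilon$ rational and put $\eta=\varepsilon/24$ and $\gamma=1-\eta$. The idea is to raise Raghavan's estimators to the power $\gamma$. This costs a factor $1/\gamma$ in the exponent, but it makes their sum concave in many directions. There is then room to hold the largest estimators fixed while we move.

Holding the largest weights fixed is a device of Levy, Ramadas, and Rothvoss [12]. Dimension counts like Lemma 2 below occur in [2, 3, 12].

### 2.1. *The Estimators*

A *watch* on row $i$ is started at a point $x^0$, with parameters $(\mu,L)$. We require $\mu\ge1$, and that the blocks undecided at $x^0$ contribute at most $\mu$ to $a_i\cdot x^0$. With $\rho=T(\mu,L)/\mu$, the watch consists of the two estimators

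$$U(x)=\prod_j\left[\frac{1+(e^t-1)y_{ij}(x)}{1+(e^t-1)y_{ij}(x^0)}\right]^\gamma,\qquad t=\pm\ln(1+\rho). \tag{2.1}$$

**LEMMA 1.** *If $x$ lies in the face of $x^0$ and both estimators are at most $e^{\gamma L}$ at $x$, then $|a_i\cdot(x-x^0)|\le T(\mu,L)$.*

*Proof.* Let $\Psi$ and $\Psi^0$ be the contributions, at $x$ and at $x^0$, of the blocks undecided at $x^0$. For $y\in[0,1]$ we have $ty\le\ln(1+(e^t-1)y)\le(e^t-1)y$. Thus $t\Psi\le L+(e^t-1)\Psi^0$. For both signs of $t$,

$$t(\Psi-\Psi^0)\le L+(e^{|t|}-1-|t|)\mu=|t|\mu\rho.\qquad∎$$

### 2.2. *Directions of Concavity*

The directions within the face of $x$ form a space $V=\bigoplus_jV_j$ of dimension $m=m(x)$, with one summand for each block. For an estimator $U$ and $v\in V$, put

$$g_j^U(v)=\frac{(e^t-1)y_{ij}(v)}{1+(e^t-1)y_{ij}(x)},\qquad g^U=\sum_jg_j^U.$$

If $\sum_j|g_j^U(v)|\le\Gamma$ and $0\le\xi\le1/(2\Gamma)$, then

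$$\frac{U(x+\xi v)}{U(x)}=\prod_j(1+\xi g_j^U)^\gamma=1+\xi\gamma g^U+\frac{\xi^2\gamma}2\Big[\gamma(g^U)^2-\sum_j(g_j^U)^2\Big]+O(\xi^3\Gamma^3). \tag{2.2}$$

For a collection of estimators, define the quadratic forms

$$Q=\sum_UU(x)\,(g^U)^2,\qquad R=\sum_UU(x)\sum_j(g_j^U)^2.$$

**LEMMA 2.** *We have $\gamma Q\le R$ on a subspace of $V$ of dimension at least $\eta m$.*

*Proof.* The form $R$ is block diagonal and agrees with $Q$ on each $V_j$. Choose a basis of each $V_j$ in which $R$ is diagonal with entries $0$ and $1$. The basis vectors with entry $0$ lie in the kernels of both forms. On the span of the others, $R$ is the identity, and $Q$ is positive semidefinite with trace at most $m$. So at most $\gamma m$ eigenvalues of $Q$ exceed $1/\gamma$. The remaining eigenvectors and the kernel vectors span the required subspace. ∎

### 2.3. *The Algorithm*

While $m>n+1$, move to the boundary of the current face in a direction orthogonal to all the rows. This changes no inner product, and leaves $m\le2n$.

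Next run phases $\ell=0,1,\dots$, for as long as $n2^{-\ell}>4/\eta$. Put

$$M_\ell=2n2^{-\ell},\qquad H_\ell=(8/\eta)(\ell+2)2^\ell,\qquad\Lambda_\ell=\gamma^{-1}\ln(4H_\ell).$$

Phase $\ell$ begins with $m\le M_\ell$ and ends as soon as $m\le M_\ell/2$. There are two kinds of watch.

(a) Each row $i\ge1$ has a *short watch* for the duration of phase $\ell$, with parameters $(M_\ell,\Lambda_\ell)$.

(b) We are given numbers $s_i\ge\max(1,a_i\cdot p)$. Let $\ell_i$ be the least $\ell\ge0$ with $n2^{-\ell}\le\eta^2s_i$. Row $i\ge1$ has a *long watch* through phases $0,\dots,\ell_i$, with parameters $(s_i,\Lambda_{\ell_i})$.

In phase $\ell$, call an active estimator *high* if it exceeds $H_\ell$. A step finds $v\in V$ with $\|v\|_\infty=1$ and $x\cdot v\ge0$ such that

$$\gamma Q(v)\le R(v),\qquad\sum_UU(x)g^U(v)=0,\qquad a_0\cdot v=0,\qquad g^U(v)=0\ \text{ for all high }U. \tag{2.3}$$

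The sums run over the active estimators. The step moves to $x+n^{-10}v$, or to the boundary of the face if that comes first. After the last phase $m\le8/\eta$, and the undecided blocks are rounded arbitrarily.

**THEOREM 4.** *For every $\varepsilon$ there is a constant $K_0$ such that, in deterministic polynomial time, we can find a 0–1 point $q$ with*

$$|a_i\cdot(q-p)|\le(1+\varepsilon)\,T(s_i,\ln(n/s_i))\qquad\text{for all }i\ge1\text{ with }s_i\le n/K_0. \tag{2.4}$$

*Moreover $|a_i\cdot(q-p)|\le K_0\sqrt n$ for every $i$, and $|a_0\cdot(q-p)|\le K_0$.*

*Proof.* We first count the steps. No step decreases $\|x\|_2^2$, a full step increases it by at least $n^{-20}$, and its total increase during the phases is at most $2n$. A shortened step reduces $m$. So there are $O(n^{21})$ steps.

Every watch has $L=O(\log n)$, so $e^{|t|}=O(\log n)$ by (1.2). Since $\sum_j|g_j^U|\le e^{|t|}\|v\|_1$, we may take $\Gamma=n^2$ in (2.2). By (2.3), a step multiplies the sum of the active estimators by at most $1+O(n^{-24})$. The same holds for each high estimator. Over the whole run these factors multiply to at most $2$.

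Up to the end of phase $\ell$, at most $2n(\ell+2)$ estimators are created, each with initial value $1$. So the active ones sum to at most $4n(\ell+2)$, and the number of high estimators is at most

$$4n(\ell+2)/H_\ell=\eta n2^{-\ell}/2<\eta m/2.$$

As $m>4/\eta$, there are fewer than $\eta m$ linear equations in (2.3). By Lemma 2, the next step therefore always exists.

No estimator more than doubles in one step, and $H_\ell$ increases with $\ell$. Hence every active estimator is at most $4H_\ell=e^{\gamma\Lambda_\ell}$ during phase $\ell$, and Lemma 1 applies to every watch. In phase $\ell$, a row changes by at most

$$\min\{M_\ell,\,T(M_\ell,\Lambda_\ell)\}\le3\sqrt{M_\ell\Lambda_\ell}.$$

Since $\Lambda_{\ell+1}/\Lambda_\ell\le1+\ln3/\ln64$, successive bounds have ratio at most $0.8$. Summing over all phases and adding the final $8/\eta$ gives the bound $K_0\sqrt n$. The objective changes only in the final rounding.

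The phases after $\ell_i$ contribute at most $12\sqrt{M_{\ell_i}\Lambda_{\ell_i}}\le12\eta\,T(s_i,\Lambda_{\ell_i})$ to row $i$. Together with the long watch this gives

$$|a_i\cdot(q-p)|\le(1+12\eta)\,T(s_i,\Lambda_{\ell_i})+8/\eta.$$

Let $s_i\le n/K_0$ with $K_0$ large. Then $2^{\ell_i}<2n/(\eta^2s_i)$, so $\Lambda_{\ell_i}\le(1+2\eta)\ln(n/s_i)$. Also $8/\eta\le\eta\,T(s_i,\ln(n/s_i))$ by (1.2). This proves (2.4) with the factor $1+16\eta$. The arithmetic is dealt with next. ∎

### 2.4. *Finite Precision*

For rational input, the algorithm needs only rational arithmetic. Replace each $\rho$ by a rational number between $\rho$ and $(1+1/n)\rho$. This multiplies the bound of Lemma 1 by at most $1+1/n$.

In $Q$, in $R$, in (2.3), and in the test for high estimators, use lower approximations to $U(x)$ with relative error $n^{-30}$. Lemma 2 holds for any positive weights. To find $v$, restrict $\gamma Q-R$ to the solutions of the linear equations and diagonalize it by symmetric Gaussian elimination.

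After each step, round $x$ within its face to multiples of $n^{-30}$. These changes fit within the factor $1+O(n^{-24})$ allowed per step. They alter $\|x\|_2^2$ and $a_0\cdot x$ by $O(n^{-29})$ per step, which is harmless.

## 3. VECTOR SELECTION

We are given sets of vectors in $\{0,1\}^n$. We must choose one vector from each set so as to minimize the largest coordinate of the sum. If the relaxation has value at most $W$, Theorem 6 of [16] gives a solution of value at most $\lceil W+T(W,\ln n)\rceil$.

**THEOREM 5.** *Let $1\le W\le n^{1-\alpha}$ and $T=T(W,\ln(n/W))$.*

*(a) If the relaxation has value at most $W$, a solution of value at most $W+(1+\varepsilon)T$ can be found in deterministic polynomial time.*

*(b) If $W=O(\log n)$, it is NP-hard to distinguish optimum at most $W$ from optimum at least $W+(1-\varepsilon)T$.*

*(c) In the whole range, no polynomial-time algorithm makes this distinction unless NP = ZPP.*

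*Proof.* Part (a) is Theorem 4, with one block for each set and $s_i=W$.

For (b), we shrink the test of Section 1.2 by hashing until suitable rows can be found by exhaustive search, in the spirit of [15]. Take an instance from (LC2), with soundness $\sigma=1/\log^2\nu$. Let $n$ be a high fixed power of $\nu$, and put

$$L=\ln(n/W),\qquad\rho=T/W,\qquad d=\lceil300(1+\rho)/\varepsilon\rceil.$$

Then $d=O(\log n)$, so $4\sigma\le1/d$. Write $[d]=\{1,\dots,d\}$.

*Patterns and probes.* Both are functions $[W]\times[d]\to[d]$. The *score* of a probe $G$ on a pattern $F$ is the number of triples $(w,i,b)$ with $F(w,i)=b$ and $G(w,b)=i$. Call $F$ *spread* if $\Pr[F(w,i)=F(w,i')]\le3/d$ for independent uniform $w,i,i'$.

For a uniformly random probe, the score is a sum of independent Bernoulli variables, one for each $(w,b)$. Their means sum to $W$. If $F$ is spread, the squares of the means sum to at most $3W/d$, so (1.3) holds. By Theorem 1, at least a fraction $n^{-(1-\varepsilon/4)}$ of all probes *catch* $F$, meaning that they score at least $W+(1-\varepsilon)T$.

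There are $d^{dW}$ patterns and as many probes. By (1.2) we have $T=O(\log n)$. Since $W(1+\rho)=W+T$ and $W(1+\rho)\ln(1+\rho)=L+T$, it follows that $dW\ln d=O(\log n)$. So we can list all patterns and probes in polynomial time. Repeatedly choose the probe that catches the most remaining spread patterns. This yields $O(n^{1-\varepsilon/4}\log n)$ probes that catch them all.

*Frames.* A *frame* consists of a vertex $z\in Z$, edges $e_1,\dots,e_d$ at $z$, and a function $g:\Sigma'\to[d]$. Take $g$ from a universal family of polynomial size [5], so that distinct labels collide with probability at most $1/d$.

To choose the edges, let $P$ be the least prime at least $\max(d,\deg z)$. For $c_1,c_2\in\mathbb Z_P$, let $e_i$ be the edge numbered $((c_1i+c_2)\bmod P)\bmod\deg z$. For random $c_1,c_2$, the $e_i$ are pairwise independent, and each takes any given value with probability at most $2/\deg z$. The number of frames is $O(\nu^5)$.

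*The instance.* There is a set for each $(u,w,i)\in A\times[W]\times[d]$, with one vector for each $a\in\Sigma$. There is a coordinate for each pair of a frame and a chosen probe $G$. In that coordinate, the vector $a$ of the set $(u,w,i)$ has a $1$ exactly when $u$ is the endpoint of $e_i$ in $A$ and $G(w,g(\varphi_{e_i}(a)))=i$. If $n$ is a high enough power of $\nu$, there are at most $n$ coordinates. We pad with zeros.

A selection is a family of labelings $f_{w,i}$ of $A$. Together with a frame having edges $e_i=(u_i,z)$, it defines the pattern

$$F(w,i)=g\big(\varphi_{e_i}(f_{w,i}(u_i))\big).$$

The sum in the coordinate of this frame and $G$ is the score of $G$ on $F$. If the value is $1$, use a perfect labeling for every $f_{w,i}$. Then each $F$ is constant, and every score is $W$.

Suppose the value is at most $\sigma$, and fix a selection. Choose a random frame, with $z$ drawn in proportion to its degree. For two independent uniform edges at $z$, the labels projected from $f_{w,i}$ and $f_{w,i'}$ agree with probability at most $\sigma$, since the second can be used to label $z$. For the edges $e_i,e_{i'}$ with $i\ne i'$, this probability is thus at most $4\sigma$. Allowing for $i=i'$ and for collisions of $g$,

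$$\Pr[F(w,i)=F(w,i')]\le1/d+4\sigma+1/d\le3/d.$$

So some frame gives a spread pattern, and a chosen probe catches it. This proves (b).

For (c), construct both label cover instances from the given formula, and let $n$ be a high fixed power of their total size. If $W(n)\le\ln n$, use the reduction above. Otherwise use the random rows of Section 1.2, with one set for each $(u,w)$, consisting of the columns of the items $(u,a,w)$. A selection has load $W$ on each bundle, so $\mu_z=W$ for all $z$. Now apply (1.5), Theorem 2 with $C_0=1$, and the sampling argument. ∎

Taking $W=1$ in (b), we find that approximating vector selection within $(1-\varepsilon)\ln n/\ln\ln n$ is NP-hard. The algorithm of [16] achieves the ratio $(1+o(1))\ln n/\ln\ln n$.

## 4. PACKING PROBLEMS

Given a 0–1 matrix with $n$ rows, a *$k$-matching* is a set of columns with load at most $k$ on every row. We seek one of largest cardinality. The equation $T((1-\omega)k,L)=\omega k$ that defines $\omega=\omega(k,L)$ can be written

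$$-\omega-\ln(1-\omega)=L/k. \tag{4.1}$$

The scaling factor of [16, (4.2)] is, in the limit, $1-\omega(k,\ln n)$. If $L=o(k)$, then $\omega\sim\sqrt{2L/k}$. If $k\ge\beta L$, then $1-\omega\ge e^{-1-1/\beta}$, and $\omega k\to\infty$ with $L$ by (1.2).

**LEMMA 3.** *Use the construction of Section 1.2 with $W=k\ge\beta L$, where $L$ is large and $\sigma$ is a sufficiently small constant. If the value is at most $\sigma$, then every set $q$ of at least $(1-(1-\varepsilon)\omega)k|A|$ items has load greater than $k$ on a random row with probability at least $\Pi(\varepsilon/4,L)$.*

*Proof.* This is clear if some bundle has load greater than $k$. Otherwise the numbers $k-\mu_z$ are nonnegative. By regularity their average is $k-|q|/|A|\le(1-\varepsilon)\omega k$. By Markov's inequality, at least a fraction $\varepsilon/2$ of the vertices $z$ have $\mu_z\ge k-(1-\varepsilon/2)\omega k$.

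Apply Theorem 2 with $\varepsilon/4$ and $C_0=e^{1+1/\beta}$. One of these vertices is nonexceptional. For it, $T(\mu_z,L)\ge\omega k$, and so $\mu_z+(1-\varepsilon/4)T(\mu_z,L)>k$. ∎

**THEOREM 6.** *Let $\beta\ln n\le k\le n^{1-\alpha}$ and $\omega=\omega(k,\ln(n/k))$.*

*(a) A $k$-matching of size at least $1-(1+\varepsilon)\omega$ times the fractional optimum can be found in deterministic polynomial time.*

*(b) Unless NP = ZPP, no polynomial-time algorithm always finds one of size at least $1-(1-\varepsilon)\omega$ times the integer optimum.*

*Proof.* (a) If there are at most $k$ columns, take them all. Otherwise the fractional optimum $M^*$ is at least $k$. Multiply an optimal fractional solution by $\lambda=1-(1+\varepsilon/2)\omega$, which we may assume is positive. Apply Theorem 4 with $\varepsilon/4$, with $s_i=(1-\omega)k$, and with $a_0$ counting the chosen columns.

Since $\ln(n/s_i)=(1+o(1))\ln(n/k)$, every load is at most $\lambda k+(1+\varepsilon/2)\omega k=k$. The cardinality is at least $\lambda M^*-K_0$. This is at least $(1-(1+\varepsilon)\omega)M^*$, because $\omega k\to\infty$.

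(b) If the label cover instance has value $1$, then (1.5) gives a $k$-matching of size $k|A|$. If it has value at most $\sigma$, Lemma 3 and the sampling argument exclude every set of at least $(1-(1-\varepsilon)\omega)k|A|$ columns. ∎

## 5. MAXIMUM MULTICOMMODITY FLOW

We are given a directed graph with $N$ edges, each of capacity $c$, and a list of source–sink pairs. We wish to join as many pairs as possible, each by one path, with at most $c$ paths on any edge.

A matrix cannot be copied directly into a network, since paths that share an edge can exchange their continuations. As in [8, 11], we prevent this by using directions in convex position. The price is a factor $3$ in the logarithm.

**THEOREM 7.** *Let $\beta\ln N\le c\le N^{o(1)}$.*

*(a) The ratio $1-(1+\varepsilon)\,\omega(c,\ln N)$ can be achieved in deterministic polynomial time.*

*(b) Unless NP = ZPP, no polynomial-time algorithm achieves the ratio $1-(1-\varepsilon)\,\omega(c,\frac13\ln N)$. This holds even for acyclic networks in which each pair is joined by exactly one path.*

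*Proof.* (a) Discard the pairs that have no path. If at most $c$ remain, route them all. Otherwise decompose an optimal fractional flow into paths. Give each pair a block consisting of its paths and one coordinate for remaining unrouted. Then proceed as in Theorem 6(a), with one row for each edge.

(b) It suffices to prove the claim with $2\varepsilon$ in place of $\varepsilon$. Use the items of Section 1.2 with $W=c$, and number them $1,\dots,r$. Put $L=\frac13\ln N$, $\omega=\omega(c,L)$, and $\zeta=\varepsilon/400$. Let $N$ be a fixed power of $\nu$, high enough that $r,\nu\le N^\zeta$. Set

$$m=\lfloor N^{1/3-2\zeta}\rfloor,\qquad P=(m+1)r^2+1,\qquad d_j=(j,j^2).$$

A *site* is a pair $(i,y)$ with $1\le i\le m$ and $y\in\mathbb Z_P^2$. Each site receives an independent random row, one *shared edge*, and a private vertex for each item outside its row.

For each item $j$ and each $y\in\mathbb Z_P^2$ there is a commodity $(j,y)$, with its own source and sink. Its *track* visits the sites $(i,y+id_j)$ for $i=1,\dots,m$. At each site it uses the shared edge if $j$ is in the row, and the private vertex of $j$ otherwise. New edges, called *links*, join its consecutive stops. We place its source at position $y$ and its sink at position $y+(m+1)d_j$, so that all its links have direction $d_j$. There are $O(m^3r^5)=o(N)$ edges, and we pad with isolated edges.

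Consider any path from this source to this sink. Its $m+1$ links have directions $d_{j_0},\dots,d_{j_m}$, which sum to $(m+1)d_j$ modulo $P$. By the choice of $P$, equality holds over the integers. It follows that $\sum_i(j_i-j)^2=0$. Only one link of direction $d_j$ leaves each site, so the path is the track.

A set $X$ of commodities defines a set of items at each site, namely the $j$ such that the track of some $(j,y)\in X$ visits the site. The set $X$ can be routed exactly when each of these local sets has load at most $c$ on the row of its site. If the label cover instance has value $1$, then by (1.5) we can route the $c|A|P^2$ commodities $(j,y)$ with $j\in q_f$.

Suppose the value is at most $\sigma$. Put $b=(1-(1-\varepsilon)\omega)c|A|$, and fix $X$ with $|X|\ge(b+1)P^2$. Its local sets do not depend on the rows. They have average size at least $b+1$ and size at most $r$, so at least $mP^2/r$ of them have size at least $b$. By Lemma 3, $X$ can be routed with probability at most $\exp(-mP^2\Pi/r)$, where $\Pi=\Pi(\varepsilon/4,L)$. There are at most $2^{rP^2}$ sets $X$, and

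$$m\Pi/r^2=\Omega(N^{\varepsilon/48-5\zeta})\to\infty.$$

So with probability at least $1/2$, no such $X$ can be routed. Finally, $b+1\le(1-(1-2\varepsilon)\omega)c|A|$, because $\omega c\to\infty$. ∎

The left side of (4.1), divided by $\omega^2$, increases with $\omega$. Hence $\omega(c,L/3)\ge\omega(c,L)/\sqrt3$. Apart from the factors $1\pm\varepsilon$, the two losses in Theorem 7 are within a factor $\sqrt3$ of each other.

## 6. CONCLUDING REMARKS

In the ranges we have treated, summing over $n$ bad events overestimates their effective number by a factor equal to the load. Fractional powers of the pessimistic estimators recover this factor. Under the stated complexity assumptions, no further constant factor can be saved for the three matrix problems. Several points remain open or fall outside our results.

(1) The reductions are randomized, except in Theorem 5(b). Can they all be made deterministic? As they stand, they also exclude randomized algorithms unless NP ⊆ BPP.

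(2) Theorem 4 reaches loads of $n/K_0$, while our hardness results stop at $n^{1-\alpha}$.

(3) Theorem 3 needs some lower limit on $s$. The point $q=0$ has discrepancy $s$, which is less than $T(s,\ln(n/s))$ when $s=o(\log n)$. We have not determined the threshold for lattice approximation when $s=\Theta(\log n)$.

(4) We have not closed the factor $\sqrt3$ for directed flows. Does the structure of a network allow a smaller loss than an arbitrary matrix does?

(5) The algorithm of Section 2 takes very small steps, and its running time is a polynomial of high degree. Can the same guarantee be obtained at a cost close to that of rounding one variable at a time?
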